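# Smooth pseudomonotone variational inequalities have larger oracle complexity than monotone ones at every order

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for logarithmic-quadratic proximal and other prediction–correction methods often extend from monotone to pseudomonotone operators. We show that the best complexity bounds do not, even for Newton-type methods. Fix $p\ge1$, suppose that the $p$th derivative of the operator is bounded by $L_p$ and that a solution lies within distance $d$ of the starting point, and put $Q=L_pd^p/\varepsilon$. On pseudomonotone problems, every randomized method using local information needs $Q^{2/(2p-1)}$ evaluations, up to logarithmic factors, to reach residual $\varepsilon$. This holds for large $Q$, in dimension at least $Q^{4/(2p-1)}$, when the feasible set contains a sufficiently large ball around the starting point. Monotone problems need only $O(Q^{1/p}\log Q)$ evaluations. For pseudomonotone problems the known upper bound is $O(Q^{2/p})$, which our bound matches only for $p=1$.

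**Keywords** Variational inequality · Pseudomonotone operator · Prediction–correction method · Newton-type method · Oracle complexity

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex and let $F:R^n\to R^n$ be continuous. The problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$F(x^*)^T(y-x^*)\ge0,\qquad\forall y\in\Omega. \tag{1}$$

We measure accuracy by $\|e(x)\|$, where $e(x)=x-P_\Omega[x-F(x)]$. Thus $e(x)=F(x)$ for $\Omega=R^n$, and $e(x)=\min(x,F(x))$ for the complementarity problem, $\Omega=R^n_+$.

The logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [3] reduces a monotone complementarity problem to a sequence of nonlinear equations. Bnouhachem [4] solves such equations to a relative accuracy, adds a correction step, and proves convergence when $F$ is only pseudomonotone in the sense of Karamardian [11]. In his experiments the predictor comes from one simplified Newton step. This raises the question of whether the weaker hypothesis has a price. With sufficiently good Newton or higher-order predictors, could pseudomonotone problems be solved as fast as monotone ones?

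The known upper bounds differ. For Lipschitz monotone operators, anchored methods need essentially $\varepsilon^{-1}$ evaluations [8, 17]. Newton proximal extragradient methods were analysed in [13], and matching higher-order bounds for the smooth monotone class are reported in [18]. For pseudomonotone operators the bounds are $O(\varepsilon^{-2})$ at first order [6] and $O(\varepsilon^{-2/p})$ at order $p$ [12]. The published lower bounds we know of for this class are those inherited from monotone problems, and these cannot separate the two classes.

We prove a separation at every order. Fix $p\ge1$, a starting point $x^0\in\Omega$, numbers $d,\varepsilon>0$, and bounds $L_1,\dots,L_p\in(0,\infty]$ with $L_p<\infty$. Call $F$ *admissible* if:

- $F$ is of class $C^p$ and pseudomonotone on $R^n$;
- $\|F^{(k)}(x)\|\le L_k$ for all $x$ and $1\le k\le p$;
- problem (1) has a solution within distance $d$ of $x^0$.

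Put

$$Q_k=\frac{L_kd^k}{\varepsilon},\qquad K=\min_{1\le k\le p}Q_k^{2/(2k-1)}.$$

A *method* knows $\Omega$, $x^0$ and these parameters. It queries points of $R^n$ adaptively, possibly at random, and finally returns a point. The answer to a query may be any information determined by the germ of $F$ at the queried point, for example $F$ and all its existing derivatives. Other computations are free and are assumed measurable.

**Theorem 1.1** *There is a constant $C=C(p)$ with the following property. Suppose that $K\ge C$, that $n\ge K^2$, and that $\Omega$ contains the ball with centre $x^0$ and radius $30d+2\varepsilon$. If a method returns, for every admissible $F$, a point with $\|e(x)\|\le\varepsilon$ with probability at least $1/2$, then its worst-case number of queries is at least*

$$K/(\log K)^C .$$

The theorem applies to $\Omega=R^n$, and to $\Omega=R^n_+$ when all coordinates of $x^0$ are at least $30d+2\varepsilon$. It covers LQP methods with any inner Newton solver and any self-adaptive choice of parameters, provided that every evaluation is counted.

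If only $L_p$ is finite, then $K=Q_p^{2/(2p-1)}$, whereas monotone problems can be solved with $O(Q_p^{1/p}\log Q_p)$ queries. For operators with Lipschitz Jacobian, the exponent is therefore at least $2/3$ in the pseudomonotone case and at most $1/2$ in the monotone case.

Several tools are borrowed. Hiding coordinates behind a maximum of shifted linear forms goes back to Nemirovski and Yudin [14], and smoothed versions appear in [1, 9, 10]. We use random orthonormal frames as in [5, 16]. It is classical that nested convex sets need not be the sublevel sets of a convex function [7]. The new ingredient is a family of nested convex sets whose normal field hides $T$ directions and has $k$th derivative of order only $T^{(k-1)/2}$, up to logarithms.

Section 2 collects three lemmas. Section 3 constructs the operator, and Section 4 proves Theorem 1.1. Section 5 gives the upper bounds needed for comparison.

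## 2. Preliminaries

**Definition 2.1** The operator $F$ is *pseudomonotone* if, for all $x,y\in R^n$,

$$F(x)^T(y-x)\ge0\quad\Longrightarrow\quad F(y)^T(y-x)\ge0 .$$

**Lemma 2.1** *Let $\Phi(\ell,x)$ be convex in $x\in R^n$ and nondecreasing in $\ell\in R$. Suppose that for each $x$ the equation $\Phi(\ell,x)=1$ has exactly one solution $\ell(x)$, at which $\Phi$ is differentiable in $x$. Let $\sigma(x)\ge0$ vanish exactly when $\ell(x)\ge\bar\ell$, for a fixed $\bar\ell$. Then $F(x)=\sigma(x)\nabla_x\Phi(\ell(x),x)$ is pseudomonotone.*

*Proof* Let $F(x)^T(y-x)\ge0$. We may assume $\sigma(y)>0$. If $\sigma(x)=0$, then $\ell(y)<\ell(x)$. If $\sigma(x)>0$, convexity gives $\Phi(\ell(x),y)\ge1$, so $\ell(y)\le\ell(x)$. In both cases $\Phi(\ell(y),x)\le1=\Phi(\ell(y),y)$. Convexity now gives $\nabla_x\Phi(\ell(y),y)^T(x-y)\le0$. □

In Sections 2–4, $M$ is an integer that is sufficiently large in terms of $p$, and

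$$T=4^M,\qquad r=2^{-M}=T^{-1/2},\qquad\delta=r/4,\qquad q=4M .$$

The letters $c,C$ denote positive constants depending only on $p$. The letter $\Lambda$ denotes a quantity bounded by $C(\log T)^C$. All three may change from line to line. We write $s_+=\max(s,0)$. By considering $s\ge1/2$ and $s<1/2$ separately, we have

$$s^{q-k}\le2^k(s^q+T^{-2}),\qquad0\le s\le1,\quad0\le k\le p+1. \tag{2}$$

Call a $C^p$ map between normed spaces *regular* at a point if its $k$th derivative there has norm at most $\Lambda r^{1-k}$ for $1\le k\le p$.

**Lemma 2.2** *Sums and compositions of regular maps are regular. So are products of regular maps whose values are bounded by $\Lambda$. If a scalar function $G(\tau,x)$ is regular and $|\partial_\tau G|\ge1$, then the implicit function $\tau(x)$ defined by a level set of $G$ is regular.*

*Proof* Move the base point to the origin. A map $f$ is regular exactly when the derivatives of $f(r\,\cdot)/r$ of orders $1,\dots,p$ are bounded by $\Lambda$. This rescaling commutes with sums, composition and the passage to an implicit function. The chain rule and repeated implicit differentiation therefore give the assertions about these operations. For products, use the Leibniz rule and $r\le1$. □

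We also need a smooth maximum that ignores small entries exactly. For a nonempty index set $I$ with $|I|\le T$ and $y\in R^I$, define $N(y)$ by

$$\sum_{j\in I}\Big(1+\frac{2(y_j-N(y))}{\delta}\Big)_+^q=1. \tag{3}$$

**Lemma 2.3** *The function $N$ is well defined, convex and of class $C^{p+1}$. It satisfies*

$$\max_jy_j\le N(y)\le\max_jy_j+\delta/2,\qquad\|\nabla N\|\le1,\qquad\|N^{(k)}\|\le\Lambda r^{1-k}\quad(1\le k\le p+1).$$

*Deleting entries with $y_j\le\max_iy_i-\delta/2$ does not change its value.*

*Proof* As a function of $N$, the left side of (3) is strictly decreasing while positive. It is at least $1$ at $\max_jy_j$ and vanishes at $\max_jy_j+\delta/2$. This proves existence, uniqueness, the bounds on $N$ and the last assertion. The epigraph of $N$ is a sublevel set of a convex function of $(N,y)$, so $N$ is convex.

For the derivatives, rescale so that $\delta=2$, and put $t_j=(1+y_j-N)_+\in[0,1]$. The derivative of the left side with respect to $N$ has absolute value $q\sum t_j^{q-1}\ge q$. Its derivatives of order $k\le p+1$ are bounded by $Cq^k\sum t_j^{q-k}$, which is at most $\Lambda$ by (2). Implicit differentiation shows that $\nabla N$ is a probability vector and that the derivatives of $N$ are bounded by $\Lambda$. Undoing the scaling completes the proof. □

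## 3. The proposed operator

In this section the starting point is the origin. Let $u_1,\dots,u_T\in R^n$ be orthonormal and write $z_j=u_j^Tx$.

Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(-1,1)$. Put

$$\Theta(s)=\int_{-\infty}^s\chi(2t-1)\,dt,\qquad\pi(s)=10\operatorname{arsinh}s+\frac sT .$$

The function $\Theta$ is convex and nondecreasing, with $0\le\Theta'\le1$ and $(s-1)_+\le\Theta(s)\le s_+$. Each of its derivatives of positive order is bounded. The function $\pi$ is odd and satisfies

$$\pi'\ge\frac1T,\qquad|\pi^{(k)}|\le C(\pi')^k\quad(1\le k\le p+1),\qquad\pi(2w)\ge\pi(w)+5\quad(w\ge1). \tag{4}$$

Set

$$A=\pi(3T)+5,\qquad R=10A\sqrt T,\qquad x^*=A\sum_{j=1}^Tu_j .$$

Thus $A\le C\log T$ and $\|x^*\|=R/10$.

**Moving faces.** For a level $\ell\in R$, define

$$v_0=\sqrt{1+\|x\|^2}-R+\frac\ell T,\qquad v_j=\pi(\ell-j)-z_j\quad(1\le j\le T),$$

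and

$$S=\sum_{j=0}^T(v_j)_+^q,\qquad Z=\sum_{j=0}^T(v_j)_+^{2q},\qquad a=Z^{1/(2q)},\qquad g=a^q .$$

Then $g\le S\le\sqrt{T+1}\,g$.

**Look-ahead terms.** For each scale $w\in\{1,2,4,\dots,2^M\}$ and each integer $b$, consider the window

$$I_{w,b}=\{j\in\{1,\dots,T\}:|j-bw|\le2w\}.$$

Empty windows are discarded. Put

$$H_{w,b}(x)=\pi(w)+3+N\Big(\big(-z_j-\delta(j-bw)\big)_{j\in I_{w,b}}\Big),$$

$$P(\ell,x)=r\sum_{w,b}\chi\Big(\frac\ell w-b\Big)\,\Theta\big(H_{w,b}(x)\big). \tag{5}$$

Since $2w\delta\le1/2$, Lemma 2.3 gives

$$\Big|H_{w,b}(x)-\Big(\pi(w)+3-\min_{j\in I_{w,b}}z_j\Big)\Big|\le1. \tag{6}$$

A nonempty window has $b\ge-1$, so $P=0$ for $\ell\le-2\sqrt T$.

**Level function.** Finally, let

$$\Phi(\ell,x)=S+(a+P)^q. \tag{7}$$

The functions $S$, $a$ and $P$ are nonnegative, convex in $x$ and nondecreasing in $\ell$. Hence so is $\Phi$.

**Remark 3.1** Face $j$ excludes the points with $z_j\approx0$ soon after level $j$. It then advances only logarithmically, so all the relevant sets contain $x^*$. An old face moves about $1/T$ per level. Without $P$, crossing an old face could therefore switch on a new one within distance about $1/T$, producing large second derivatives. The term $P$ slows the level down in advance, while $N$ keeps the later directions hidden. The form of (7) makes the weight of $P$ proportional to $g$, which measures the size of the gradient.

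**Lemma 3.1** *Suppose that $v_j(\ell,x)\le1$ for all $j$. Then all but at most $7(M+1)$ terms of (5) vanish identically near $(\ell,x)$. The remaining terms have $\Theta(H_{w,b}(x))\le C\log T$. In particular,*

$$P\le\frac1{2q},\qquad\|\nabla_xP\|\le\frac1{600}. \tag{8}$$

*Proof* A term vanishes nearby if $\ell<(b-1)w$. If $\ell\ge(b+6)w$, every $j\in I_{w,b}$ satisfies $\ell-j\ge4w$. Then $z_j\ge\pi(4w)-1\ge\pi(w)+9$, so $H_{w,b}<0$ by (6), and again the term vanishes nearby.

This leaves at most seven values of $b$ for each $w$. For these, $\ell-j\ge-3w$ on the window, so $z_j\ge-\pi(3w)-1$ and $H_{w,b}\le C\log T$. Thus $P\le Cr\log^2T$ and $\|\nabla_xP\|\le Cr\log T$, which imply (8) for large $M$. □

**Lemma 3.2** *For every $x$, the equation $\Phi(\ell,x)=1$ has a unique solution $\ell(x)$. Near $(\ell(x),x)$ the function $\Phi$ is of class $C^{p+1}$. At this point all $v_j\le1$, and*

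$$\tfrac12\le a\le1,\qquad(a+P)^q\le3g,\qquad g\ge\frac1{4\sqrt{T+1}}, \tag{9}$$

$$\partial_\ell\Phi\ \ge\ \sum_{j=0}^T(v_j)_+^q\,\partial_\ell v_j+g\,\partial_\ell P\ \ge\ g\Big(\frac1T+\partial_\ell P\Big). \tag{10}$$

*Proof* The continuous function $\Phi(\cdot,x)$ vanishes for very negative $\ell$ and tends to infinity with $\ell$. So a solution exists. At any solution $S\le1$, whence $v_j\le1$, $a\le1$, and (8) holds.

If $S\ge1/2$, then $g\ge1/(2\sqrt{T+1})\ge2^{-q}$, so $a\ge1/2$. If $S<1/2$, then $a+P\ge2^{-1/q}$, and (8) again gives $a\ge1/2$. Consequently $(a+P)^q\le g(1+1/q)^q\le3g$ and $1\le S+3g\le4\sqrt{T+1}\,g$. This proves (9).

Since $a>0$, the function $\Phi$ is $C^{p+1}$ nearby, and

$$\partial_\ell\Phi=q\sum_j(v_j)_+^{q-1}\partial_\ell v_j+q(a+P)^{q-1}(\partial_\ell a+\partial_\ell P).$$

All terms are nonnegative, $(a+P)^{q-1}\ge g$, and $\partial_\ell v_j\ge1/T$. This gives (10). In particular $\partial_\ell\Phi>0$ at every solution, so the solution is unique. □

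Let $\zeta(\ell)=1-\chi(2\ell/T-5)$. It equals $1$ for $\ell\le2T$ and vanishes exactly for $\ell\ge3T$. The operator is

$$F(x)=\frac{\zeta(\ell)}{g(\ell,x)}\,\nabla_x\Phi(\ell,x)\Big|_{\ell=\ell(x)}. \tag{50*}$$

By Lemma 3.2 and the implicit function theorem, $F$ is of class $C^p$.

**Theorem 3.1** *The operator $F$ is pseudomonotone and $F(x^*)=0$. Moreover,*

$$\|F(x)\|\ge1\qquad\text{if }\ell(x)\le2T, \tag{11}$$

$$F(x)^T(x-x^*)\ge\|x-x^*\|\qquad\text{if }\|x\|\ge3R. \tag{12}$$

*Proof* Lemma 2.1 gives pseudomonotonicity. At $(3T,x^*)$ all $v_j$ and all $H_{w,b}$ are negative. Hence $\Phi(3T,x^*)=0$, so $\ell(x^*)>3T$ and $F(x^*)=0$.

Suppose that $\ell(x)\le2T$. Differentiating (7) gives

$$F(x)=\frac qg\Big(W+(a+P)^{q-1}\nabla_xP\Big),\qquad W=\sum_{j=0}^T\omega_j\nabla_xv_j,$$

where

$$\omega_j=(v_j)_+^{q-1}+(a+P)^{q-1}a^{1-2q}(v_j)_+^{2q-1}\ \ge\ (v_j)_+^q .$$

Thus $\|\omega\|\ge g$. By (8) and (9), the vector $(a+P)^{q-1}\nabla_xP$ has norm at most $g/100$. To prove (11), it suffices to show that $\|W\|\ge\|\omega\|/3$. We have

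$$W=\frac{\omega_0\,x}{\sqrt{1+\|x\|^2}}-\sum_{j=1}^T\omega_ju_j .$$

If $\omega_0\le\|\omega\|/2$, then $\|W\|\ge\frac{\sqrt3-1}2\|\omega\|\ge\|\omega\|/3$. Otherwise $v_0>0$, so $\|x\|\ge R-3\ge9A\sqrt T$. Also $z_j\le A$ whenever $j\ge1$ and $\omega_j>0$. Therefore

$$W^Tx\ge0.49\,\|\omega\|\|x\|-A\sqrt T\,\|\omega\|\ge\tfrac13\|\omega\|\|x\| .$$

This proves (11).

Now let $\|x\|\ge3R$ and $\ell=\ell(x)$. From $v_0\le1$ we get $\ell/T\le1+R-\|x\|$. Hence $\ell<-2\sqrt T$, the function $P$ vanishes nearby, and $v_j(\ell,x^*)\le\ell/T$ for all $j$. Whenever $\omega_j>0$, convexity gives

$$(\nabla_xv_j)^T(x-x^*)\ge v_j(\ell,x)-v_j(\ell,x^*)\ge\|x\|-R-1 .$$

Since $\sum\omega_j\ge g$, it follows that $F(x)^T(x-x^*)\ge q(\|x\|-R-1)\ge\|x-x^*\|$. □

## 4. Complexity analysis

At a point $(\ell(x),x)$, put $D=\partial_\ell\Phi/g$. By (10),

$$D\ge r^2+\partial_\ell P. \tag{13}$$

The next lemma says that $D$ is large whenever a part of $\Phi$ varies rapidly with the level. It is the reason for introducing $P$.

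**Lemma 4.1** *At $(\ell,x)=(\ell(x),x)$ the following hold.*

(a) *If $v_j>0$, then $\partial_\ell v_j\le CD/r$.*

(b) *If $|\ell/w-b|<1$ and $H_{w,b}(x)>0$, then $1/w\le CD/r$.*

*Proof* We first show that, for any scale $w\le2^M$ and any $1\le j\le T$,

$$|j-\ell|\le\tfrac32w\ \text{ and }\ z_j\le\pi(w)\quad\Longrightarrow\quad D\ge cr/w. \tag{14}$$

Choose an integer $b$ with $|\ell/w-b|\le1/2$. Then $j\in I_{w,b}$, so $H_{w,b}\ge2$ by (6), and $\Theta(H_{w,b})\ge1$. This term contributes at least $cr/w$ to $\partial_\ell P$, and the other contributions are nonnegative. Now (14) follows from (13).

(a) If $j=0$, or if $|\ell-j|>1/r$, then $\partial_\ell v_j\le11r\le11D/r$. Otherwise let $w$ be the smallest scale with $|\ell-j|\le w$. Then $\partial_\ell v_j\le21/w$ and $z_j<\pi(\ell-j)\le\pi(w)$, so (14) applies.

(b) If $w=1/r$, use $D\ge r^2$. Otherwise, (6) and (4) give an index $j\in I_{w,b}$ with $z_j<\pi(w)+4\le\pi(2w)$. Since $|j-\ell|\le3w$, we may apply (14) at scale $2w$. □

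**Theorem 4.1** *For all $x\in R^n$ and $1\le k\le p$,*

$$\|F^{(k)}(x)\|\le\Lambda\,T^{(k-1)/2}.$$

*Proof* If $\ell(x)>3T$, then $F$ vanishes near $x$. Otherwise fix the base point $(\ell(x),x)$. Let $a_0$, $g_0$ and $D$ be the values at this point, regarded as constants. Measure increments $\xi=(\lambda,h)\in R\times R^n$ in the norm

$$|\xi|=D|\lambda|+\|h\| .$$

All estimates below are made at the base point and in this norm. Call a scalar function $f$ *doubly regular* if $f$ and $\nabla_xf$ are regular and $\|\nabla_xf\|\le\Lambda$.

*Step 1: $S/g_0$ and $Z/g_0^2$ are doubly regular.* Only indices with $v_j>0$ contribute to the derivatives, and sums in this step run over those indices. Put

$$\rho_0(\xi)=|\lambda|\,\partial_\ell v_0+\|h\|,\qquad\rho_j(\xi)=|\lambda|\,\partial_\ell v_j+|u_j^Th|\quad(j\ge1).$$

By (4), and because the derivatives of $\sqrt{1+\|x\|^2}$ are bounded,

$$|v_j^{(k)}[\xi_1,\dots,\xi_k]|\le C\prod_{i=1}^k\rho_j(\xi_i).$$

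As $v_j\le1$, the chain rule gives, for $1\le k\le p+1$,

$$|(v_j^q)^{(k)}[\xi_1,\dots,\xi_k]|\le\Lambda\,v_j^{q-k}\prod_{i=1}^k\rho_j(\xi_i). \tag{15}$$

Lemma 4.1(a) and the definition of $\rho_j$ give

$$\rho_j(\xi)\le C|\xi|/r,\qquad\rho_j(0,h)\le\|h\|. \tag{16}$$

By (10) and the Cauchy–Schwarz inequality,

$$\sum_jv_j^q\rho_j(\xi)\le g_0D|\lambda|+2g_0\|h\|\le2g_0|\xi| .$$

Combining this with (2), (9) and (16), we obtain

$$\sum_jv_j^{q-k}\rho_j(\xi)\le C\Big(g_0+\frac{T+1}{T^2r}\Big)|\xi|\le Cg_0|\xi|. \tag{17}$$

Now sum (15) over $j$, using (17) for one argument and (16) for the others. This shows that $\|S^{(k)}\|\le\Lambda g_0r^{1-k}$. A further argument of the form $(0,h)$ costs only a factor $\|h\|$. Hence the $k$th derivative of $\nabla_xS$ obeys the same bound for $1\le k\le p$, and $S/g_0$ is doubly regular.

For $Z$, the factor $v_j^{q-k}$ in (15) becomes $v_j^{2q-k}\le g_0v_j^{q-k}$. The same proof therefore applies to $Z/g_0^2$.

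*Step 2: $P$ is doubly regular.* By Lemma 3.1, only $O(\log T)$ terms need to be considered, and for these $\Theta(H_{w,b})\le\Lambda$. By Lemma 2.3, the $i$th derivative of $\Theta\circ H_{w,b}$ is bounded by $\Lambda r^{1-i}$ for $1\le i\le p+1$.

Differentiate one term of (5) $k$ times in $\ell$ and $i$ times in $x$. If $k\ge1$, the result vanishes unless $|\ell/w-b|<1$ and $H_{w,b}>0$. In that case $w^{-k}\le C(D/r)^k$ by Lemma 4.1(b). In the chosen norm, the derivative is therefore bounded by

$$\Lambda r^{1-k}\quad\text{if }i=0,\qquad\qquad\Lambda r^{2-k-i}\quad\text{if }i\ge1 .$$

These bounds, which also hold for $k=0$, give the assertion.

*Step 3: conclusion.* We can write

$$\frac\Phi{g_0}=\frac S{g_0}+\varphi\Big(\frac Z{g_0^2},P\Big),\qquad\varphi(y,t)=\Big(y^{1/(2q)}+\frac t{a_0}\Big)^q .$$

At the base point $y=1$ and $0\le t/a_0\le1/q$. So the derivatives of $\varphi$ up to order $p+1$ are bounded by $\Lambda$. By Lemma 2.2, $\Phi/g_0$ is doubly regular.

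The function $g_0/g=(Z/g_0^2)^{-1/2}$ is regular and has value $1$. The function $\zeta(\ell)$ is bounded and regular, because $D\ge1/T$. Hence $\zeta\nabla_x\Phi/g$ is regular.

In the variable $\tau=D\ell$ we have $\partial_\tau(\Phi/g_0)=1$. Lemma 2.2 shows that $x\mapsto(\ell(x),x)$ is regular as a map into the chosen norm. The composition $F$ is therefore regular. □

For $1\le t\le T$, let $F_t$ be obtained by the same construction after deleting all indices $j>t$ from $S$, $Z$ and the windows. The constants $T,r,q,\delta,R$ are kept. The proofs of Lemmas 3.1 and 3.2 are unchanged, so $F_t$ is well defined. It depends only on $u_1,\dots,u_t$.

**Lemma 4.2** *Let $O_t$ be the open set of points $x$ satisfying one of the following conditions:*

(i) *$|z_j|<\delta/8$ for all $j\ge t$;*

(ii) *$\|x\|>2R$ and $|z_j|<\|x\|/4$ for all $j\ge t$.*

*On $O_t$ we have $F=F_t$ and $\ell(x)<t+1/2$.*

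*Proof* In each case we find a level $\ell_*\le t+1/2$, continuous in $x$, such that $\Phi(\ell_*,x)>1$ and the deletion changes none of $S,Z,P$ for $\ell\le\ell_*$. The two constructions then have the same level function and agree near $(\ell(x),x)$, which proves the lemma.

In case (i), take $\ell_*=t+1/2$. Since $\pi(1/2)>4$, we have $v_t(\ell_*,x)>1$, while $v_j<0$ for $j>t$ and $\ell\le\ell_*$. Consider a term of (5) with $\chi(\ell/w-b)>0$. Then $(b-2)w<\ell-w<t$, so its window begins at an index at most $t$. If the window contains some $j>t$, it also contains $t$. The corresponding arguments of $N$ satisfy

$$\big(-z_j-\delta(j-bw)\big)-\big(-z_t-\delta(t-bw)\big)\le\delta/4-\delta<-\delta/2 .$$

By Lemma 2.3, all such $j$ may be deleted.

In case (ii), take $\ell_*=T(2+R-\|x\|)$, so that $v_0(\ell_*,x)\ge2$. For $\ell\le\ell_*$ we have $P=0$, and for $j>t$,

$$v_j\le\ell/T+|z_j|\le2+R-\tfrac34\|x\|<0 .$$

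□

**Proof of Theorem 1.1** Let $\varrho=d/(A\sqrt T)$ and define

$$\widehat F(x)=2\varepsilon\,F\Big(\frac{x-x^0}\varrho\Big).$$

This operator is pseudomonotone. It vanishes at $\hat x=x^0+\varrho x^*\in\Omega$, and $\|\hat x-x^0\|=d$. By Theorem 4.1,

$$\|\widehat F^{(k)}\|\le\Lambda_0\,\varepsilon\,d^{-k}\,T^{k-1/2},\qquad1\le k\le p,$$

where $\Lambda_0=C_0(\log T)^{C_0}$ for a sufficiently large constant $C_0=C_0(p)$. Choose $T$ to be the largest power of $4$ with $\Lambda_0^2T\le K$. Then $\Lambda_0T^{k-1/2}\le K^{k-1/2}\le Q_k$, so $\widehat F$ is admissible. For large $K$ we also have $T\ge K/(\log K)^C$ and $n\ge\Lambda_0^4T^2$.

Choose $(u_1,\dots,u_T)$ uniformly among orthonormal frames. Consider a method making fewer than $T$ queries, and fix its random choices. After the change of variables above, and after adding unused queries if necessary, denote its queries by $y^1,\dots,y^{T-1}$ and its output by $y^T$.

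Run the method first in a simulation in which query $t$ is answered from $F_t$. Then $y^t$ depends only on $u_1,\dots,u_{t-1}$. Conditionally on these vectors, each $u_j$ with $j\ge t$ is uniform on a sphere in a subspace of dimension at least $n-T$. With $\eta=\delta/(20R)$, the usual bound on spherical caps gives

$$\Pr\big(|u_j^Ty^t|>\eta\|y^t\|\big)\le2e^{-(n-T)\eta^2/2}.$$

Here $\eta^{-2}\le CT^2\log^2T$. For large $C_0$, a union bound shows that, with probability at least $3/4$, none of these events occurs for $1\le t\le j\le T$. In that case $y^t\in O_t$ for all $t$.

By Lemma 4.2 and induction, the simulated run then coincides with the true run, and $\ell(y^T)\le2T$. By (11), the actual output $x=x^0+\varrho y^T$ satisfies $\|\widehat F(x)\|\ge2\varepsilon$.

It remains to pass to the residual $e=e(x)$ of $\widehat F$. Suppose that $\|e\|\le\varepsilon$. The vector $\nu=e-\widehat F(x)$ is normal to $\Omega$ at $x-e$.

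- If $\|x-x^0\|\le30d$, then $x-e$ is interior to $\Omega$. Hence $\nu=0$ and $\|\widehat F(x)\|\le\varepsilon$, a contradiction.
- If $\|x-x^0\|>30d=3R\varrho$, we use that $\Omega$ contains the ball of radius $\varepsilon$ around $\hat x$. This gives $\nu^T(x-e-\hat x)\ge\varepsilon\|\nu\|$, and so $\nu^T(x-\hat x)\ge0$. Thus $\widehat F(x)^T(x-\hat x)\le\varepsilon\|x-\hat x\|$, which contradicts (12) after rescaling.

The method therefore fails with probability at least $3/4$ over the frame. Averaging over its random choices, there is a fixed frame on which it fails with probability at least $3/4$. □

## 5. Comparison with upper bounds

We claim no novelty for the following bounds. Part (a) is the rate of [12], obtained with a hyperplane correction of the kind used in [15]. Part (b) combines Tikhonov regularization with the proximal point method; see [18] for sharp results on the monotone class. We give proofs so that the separation is self-contained.

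**Theorem 5.1** *Let $n$ and the closed convex set $\Omega$ be arbitrary, let $F$ be admissible, and let $Q=Q_p\ge2$. A deterministic method using derivatives of order at most $p-1$ finds a point with $\|e(x)\|\le\varepsilon$ in*

(a) *$O(Q^{2/p})$ queries;*

(b) *$O(Q^{1/p}\log Q)$ queries, if $F$ is monotone.*

*The constants depend only on $p$.*

*Proof* Write $L=L_p$, let $N_\Omega$ be the normal cone, and let $x^*$ be a solution with $\|x^*-x^0\|\le d$. The Taylor polynomial $\mathcal T_x$ of $F$ at $x$, of degree $p-1$, satisfies $\|F(y)-\mathcal T_x(y)\|\le L\|y-x\|^p$. It suffices to find $v\in F(x)+N_\Omega(x)$ with $\|v\|\le\varepsilon$, since then $\|e(x)\|\le\|v\|$.

(a) Put $\rho=(\varepsilon/3L)^{1/p}$. Given $x^k\in\Omega$, let the predictor $\tilde x^k$ solve the variational inequality for $\mathcal T_{x^k}$ on the compact convex set $\{x\in\Omega:\|x-x^k\|\le\rho\}$. There is then $v\in F(\tilde x^k)+N_\Omega(\tilde x^k)$ such that

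$$v=\xi+\theta(x^k-\tilde x^k),\qquad\|\xi\|\le\varepsilon/3,\qquad\theta\ge0,$$

with $\theta=0$ unless $\|x^k-\tilde x^k\|=\rho$.

If $\|v\|\le\varepsilon$, stop. Otherwise $\theta\rho\ge2\|v\|/3$, and so $v^T(x^k-\tilde x^k)\ge\rho\|v\|/3$. Pseudomonotonicity gives $v^T(\tilde x^k-x^*)\ge0$. The correction

$$x^{k+1}=P_\Omega\Big[x^k-\frac\rho3\frac v{\|v\|}\Big]$$

therefore satisfies $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\rho^2/9$. At most $9d^2/\rho^2$ corrections can occur.

(b) Let $G_\lambda=F+N_\Omega+\lambda(\cdot-x^0)$. It is maximal monotone and $\lambda$-strongly monotone, and its zero lies within distance $d$ of $x^0$. A *stage* starts with $v\in G_\lambda(x)$, $\|v\|\le4\lambda d$, and ends with such a pair satisfying $\|v\|\le\lambda d$.

At the end of a stage $\|x-x^0\|\le2d$. Hence $\|e(x)\|\le3\lambda d$, and $v-\frac\lambda2(x-x^0)$ can start the stage with parameter $\lambda/2$. We stop when $3\lambda d\le\varepsilon$.

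To start, choose $x\in\Omega$ with $\|x-x^0\|\le d$ and $\nu\in N_\Omega(x)$ with $\|\mathcal T_{x^0}(x)+\nu\|\le Ld^p$. This is possible because $x^*$ qualifies. The resulting pair starts a stage with $\lambda=3Ld^{p-1}$.

Within a stage put $\theta=4(L(\lambda d)^{p-1})^{1/p}\ge\lambda$. For the current pair $(x,v)$, let $\bar x$ be the zero of $E=G_\lambda+\theta(\cdot-x)$, and let $\bar v=\theta(x-\bar x)\in G_\lambda(\bar x)$. Strong monotonicity gives

$$\|\bar v\|\le\frac{\|v\|}{1+\lambda/\theta}\le\Big(1-\frac\lambda{2\theta}\Big)\|v\| .$$

We approximate $\bar x$, starting from $(y,h)=(x,v)$. If $h\in E(y)$ and $\|h\|\le\|v\|$, then $\|\bar x-y\|\le\|h\|/\theta$. Replace $F$ by $\mathcal T_y$ in $E$. Choose a point $y'\in\Omega$ within distance $\|h\|/\theta$ of $y$, and a normal vector at $y'$, for which the modified residual is at most $L(\|h\|/\theta)^p$. The point $\bar x$ shows that such a choice exists. The true residual $h'\in E(y')$ satisfies

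$$\|h'\|\le2L(\|h\|/\theta)^p\le\|h\|/2 .$$

After $O(\log(2\theta/\lambda))$ repetitions, $\|h\|\le\lambda\|v\|/(8\theta)$. Then $v^+=h-\theta(y-x)\in G_\lambda(y)$ satisfies

$$\|v^+\|\le\|\bar v\|+2\|h\|\le\Big(1-\frac\lambda{4\theta}\Big)\|v\| .$$

Thus a stage costs $O((\theta/\lambda)\log(2\theta/\lambda))$ queries. The ratios $\theta/\lambda=4(Ld^{p-1}/\lambda)^{1/p}$ grow geometrically, and the last is $O(Q^{1/p})$. Summing over the stages proves (b). □

Table 5.1 compares the exponents of $Q_p$ when only the $p$th derivative is bounded, ignoring logarithms.

**Table 5.1** Exponents of the number of queries

| Order | Monotone, upper bound | Pseudomonotone, lower bound | Pseudomonotone, upper bound |
|---|---|---|---|
| $1$ | $1$ | $2$ | $2$ |
| $2$ | $1/2$ | $2/3$ | $1$ |
| $3$ | $1/3$ | $2/5$ | $2/3$ |
| $p$ | $1/p$ | $2/(2p-1)$ | $2/p$ |

**Remark 5.1** Suppose that $L_1<\infty$ and $Q_k\ge Q_1^{2k-1}$ for $2\le k\le p$. Then $K=Q_1^2$. Under the hypotheses of Theorem 1.1, the first-order method of Theorem 5.1(a) is then optimal up to logarithmic factors, even among methods that evaluate derivatives.

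## 6. Concluding remarks

Replacing monotonicity by pseudomonotonicity preserves the convergence of prediction–correction methods, but it increases the dimension-free oracle complexity by a power of $1/\varepsilon$ at every fixed order of smoothness. No choice of predictor, correction or step size based on local information removes this loss.

We have not determined the exact exponent for $p\ge2$: it lies between $2/(2p-1)$ and $2/p$. The lower bound also needs high dimension. In fixed dimension, cutting-plane methods achieve polylogarithmic dependence on the accuracy for Lipschitz problems on well-bounded sets [2]. Finally, the upper bounds in Section 5 count evaluations only, and not the work of solving the polynomial subproblems.
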